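\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qop}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\off}{off}

\title{A Gram-Matrix Proof of the Sharp\\Two-Factor Recht--R\'e Bounds and Their Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two steps of sampling without replacement lead to the matrix
\(\sum_{i\ne j}B_iB_j\), where \(B_1,\ldots,B_n\) are positive semidefinite
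with sum at most \(I\). Lai and Lim showed that its spectrum lies in
\([-\frac{n-1}{4n},\frac{n-1}{n}]\). Zhao showed that the lower endpoint is
attained for every \(n\) and found all families that attain it. We give a
simpler proof of these results. The product sum is obtained by conjugating
the off-diagonal part of a block Gram matrix \(G\) with
\(0\preceq G\preceq I\). Cauchy--Schwarz for \(G\) gives the upper bound, and
Cauchy--Schwarz for \(I-G\) gives the lower bound. The same formula evaluates
the extremal example, and the equality case of Cauchy--Schwarz gives the
classification.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

On a finite sum of quadratics with a common minimizer, two incremental
gradient steps act on the error by a product \(B_iB_j\). If the indices are
drawn without replacement, the mean error is governed by
\(\sum_{i\ne j}B_iB_j\). This matrix need not be positive semidefinite when
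the \(B_i\) are, so both ends of its spectrum have to be controlled.

Recht and R\'e \cite{recht2012} raised this problem for products of any
length. For two factors, Lai and Lim \cite[Theorems~1 and~4]{lai2020} proved
the bounds \eqref{eq:both} below and conjectured that the lower one is sharp
for all \(n\). Their lower bound comes from a noncommutative sum-of-squares
certificate, whose coefficients were extrapolated from semidefinite programs
for \(n=2,3,4\). Zhao \cite{zhao2026} settled the conjecture in October 2026,
classified the extremizers, and gave the simplest earlier proof of the lower
bound that we know. That proof establishes
\((B_i-B_j)^2\preceq B_i+B_j\) by means of an inverse square root on the range
of \(B_i+B_j\), and then assembles these inequalities through an identity for
the slack. The classification uses a further construction, which dilates the
\(B_i\) to orthogonal projections.

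The argument given here starts from one formula. Write \(B_i=X_iX_i^T\), let
\(X=(X_1\ \cdots\ X_n)\), and put \(G=X^TX\). If \(\off\) denotes deletion of
the diagonal blocks, then
\[
 \sum_{i\ne j}B_iB_j=X\off(G)X^T.
\]
Cauchy--Schwarz bounds the off-diagonal part of a positive semidefinite matrix
from above. But \(I-G\) is positive semidefinite as well as \(G\), and
\[
 \off(I-G)=-\off(G).
\]
So the same upper estimate bounds \(\off(G)\) from both sides. This replaces
the pairwise inequalities, the slack identity and the separate argument for
the upper bound. It involves no inverses and no special treatment of singular
matrices. Its equality case says directly how the products \(B_iB_j\) act on an
extremal vector, so the dilation is not needed either.

The theorems and the extremal family belong to Lai and Lim and to Zhao. Our
contribution is the proof through the pair \(G\), \(I-G\). The form of
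Cauchy--Schwarz that we use is known as the pinching inequality of Hayashi
\cite{hayashi2002}; see Bhatia, Choi and Davis \cite{bhatia1989} for earlier
sharp comparisons of a positive matrix with its off-diagonal part. Its
one-line proof is included, and no cited result is assumed.

\section{The normalized problem}
\label{sec:problem}

Matrices are real, and \(\preceq\) is the positive semidefinite order on
symmetric matrices. Let \(n\ge2\) and \(d\ge1\). Call a family
\(B_1,\ldots,B_n\in\R^{d\times d}\) \emph{feasible} if
\[
 B_i\succeq0\quad(1\le i\le n),\qquad S:=\sum_iB_i\preceq I.
\]
We keep the notation of \cite{zhao2026} and add the abbreviation \(\theta\):
\[
 \Qop(B):=\sum_{i\ne j}B_iB_j,\qquad
 \theta:=\frac{n-1}{n},\qquad
 c_n:=\frac{\theta}{4}=\frac{n-1}{4n}.
\]
The sum runs over ordered pairs, so \(\Qop(B)\) is symmetric. Lai and Lim work
with \(A_i=nB_i\), for which the lower constant becomes \(n(n-1)/4\).

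\begin{theorem}[Sharp bounds; {\cite[Theorem~2.2]{zhao2026}}]
\label{thm:main}
Every feasible family, in every dimension, satisfies
\begin{equation}
 -c_nI\preceq\Qop(B)\preceq\frac{n-1}{n}I.
 \label{eq:both}
\end{equation}
For each \(n\ge2\), an explicit feasible family \(B^\star\) of \(n\) rank-one
matrices on \(\R^n\) satisfies
\begin{equation}
 \Qop(B^\star)=\frac1{2n}(I-P)-c_nP
 \label{eq:extremal}
\end{equation}
with \(P\) an orthogonal projection of rank one. Hence the infimum of
\(\lambda_{\min}(\Qop(B))\) over all dimensions and all feasible families is
\(-c_n\), and it is attained with \(d=n\).
\end{theorem}

Section~\ref{sec:bound} proves \eqref{eq:both} and
Section~\ref{sec:construction} proves \eqref{eq:extremal}. The classification
of extremizers follows in Section~\ref{sec:rigidity}.

\section{Both universal bounds from one inequality}
\label{sec:bound}

For a matrix \(H=(H_{ij})_{i,j=1}^n\) made of square blocks of equal size, let
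\(\off(H)\) be \(H\) with each diagonal block \(H_{ii}\) replaced by zero.

\begin{lemma}[Pinching inequality]
\label{lem:pinch}
If \(H\succeq0\), then \(\off(H)\preceq\theta H\).
\end{lemma}
\begin{proof}
Let \(E_j\) be the coordinate projection onto the \(j\)th block. Then
\(\sum_jE_j=I\) and \(\off(H)=H-\sum_jE_jHE_j\), so
\begin{equation}
 \theta H-\off(H)
 =\sum_jE_jHE_j-\frac1nH
 =\sum_j\Bigl(E_j-\frac1nI\Bigr)H\Bigl(E_j-\frac1nI\Bigr).
 \label{eq:pinch}
\end{equation}
Each term of the last sum is positive semidefinite.
\end{proof}

Given a feasible family, choose matrices \(X_i\) of a common size with
\(B_i=X_iX_i^T\), for instance \(X_i=B_i^{1/2}\). Form the block row
\(X=(X_1\ \cdots\ X_n)\) and its Gram matrix \(G=X^TX\), whose blocks are
\(G_{ij}=X_i^TX_j\). Since \(B_iB_j=X_iG_{ij}X_j^T\), we have
\begin{equation}
 S=XX^T,\qquad S^2=XGX^T,\qquad \Qop(B)=X\off(G)X^T.
 \label{eq:gram}
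\end{equation}

\begin{proof}[Proof of \eqref{eq:both}]
We have \(\norm{G}=\norm{X}^2=\norm{S}\le1\) in operator norm, so both \(G\)
and \(I-G\) are positive semidefinite. Apply Lemma~\ref{lem:pinch} to each of
them. Because \(\off(I-G)=-\off(G)\), the result is
\[
 -\theta(I-G)\preceq\off(G)\preceq\theta G.
\]
Multiply by \(X\) on the left and by \(X^T\) on the right. By \eqref{eq:gram},
\begin{equation}
 -\theta(S-S^2)\preceq\Qop(B)\preceq\theta S^2.
 \label{eq:sandwich}
\end{equation}
Every eigenvalue \(s\) of \(S\) lies in \([0,1]\), so \(s-s^2\le1/4\) and
\(s^2\le1\). This gives \eqref{eq:both}.
\end{proof}

The intermediate bounds \eqref{eq:sandwich} can also be read off from the
computations in \cite[Section~3]{zhao2026}. An advantage of deriving them as
above is that the equality case is explicit. We record it now, although it is
used only in Section~\ref{sec:rigidity}.

\begin{corollary}[Products on an extremal vector]
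\label{cor:vector}
If the family is feasible and \(x\) is a unit vector with
\(x^T\Qop(B)x=-c_n\), then \(Sx=x/2\) and
\begin{equation}
 B_iB_jx=\Bigl(\delta_{ij}-\frac1{2n}\Bigr)B_ix
 \qquad(1\le i,j\le n).
 \label{eq:action}
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{eq:sandwich},
\[
 -c_n=x^T\Qop(B)x\ge-\theta\,x^T(S-S^2)x=-c_n+\theta\norm{Sx-x/2}^2.
\]
Thus \(Sx=x/2\) and the inequality is an equality. Put \(H=I-G\) and
\(z=X^Tx\). By \eqref{eq:gram}, that equality reads
\(z^T\off(H)z=\theta\,z^THz\). Each term of the last sum in \eqref{eq:pinch}
therefore has zero quadratic form at \(z\). As \(H\succeq0\), this forces
\(H(E_j-I/n)z=0\), that is,
\[
 HE_jz=\frac1nHz=\frac1nX^T(I-S)x=\frac1{2n}X^Tx.
\]
The \(i\)th block of this equation is
\(\delta_{ij}X_i^Tx-X_i^TB_jx=\frac1{2n}X_i^Tx\). Multiplying by \(X_i\) gives
\eqref{eq:action}.
\end{proof}

\section{The equality construction from its Gram matrix}
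\label{sec:construction}

Let \(P\) be the \(n\times n\) matrix with all entries \(1/n\). It is the
orthogonal projection onto the line of constant vectors. Zhao's family is
\begin{equation}
 B_i^\star=b_ib_i^T,\qquad\text{where}\qquad
 (b_1\ \cdots\ b_n)=C:=(I-P)+\frac1{\sqrt2}P.
 \label{eq:canonical}
\end{equation}

\begin{proposition}[The extremal family]
\label{prop:canonical}
The matrices \(B_i^\star\) have rank one, form a feasible family, and satisfy
\eqref{eq:extremal}.
\end{proposition}
\begin{proof}
The matrix \(C\) is invertible, so its columns \(b_i\) form a basis and each
\(B_i^\star\succeq0\) has rank one. Take \(X_i=b_i\) in \eqref{eq:gram}. Then
\(X=C\) and \(S=G=C^2=I-P/2\preceq I\). The diagonal of \(P\) is \(I/n\), so
\[
 \off(G)=-\frac12\Bigl(P-\frac1nI\Bigr)=\frac1{2n}(I-P)-\frac\theta2P.
\]
Multiplying on both sides by \(C\) fixes \(I-P\) and halves \(P\). Hence
\(\Qop(B^\star)=C\off(G)C\) equals the right-hand side of \eqref{eq:extremal}.
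\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
By \eqref{eq:extremal}, the eigenvalue \(-c_n\) occurs in dimension \(n\). By
\eqref{eq:both}, no smaller eigenvalue occurs in any dimension.
\end{proof}

\section{The equality cases and the least dimension}
\label{sec:rigidity}

\begin{theorem}[Rigidity; {\cite[Theorem~5.1]{zhao2026}}]
\label{thm:rigidity}
A feasible family has \(\lambda_{\min}(\Qop(B))=-c_n\) if and only if
\(d\ge n\) and, in some orthonormal basis of \(\R^d\),
\begin{equation}
 B_i=B_i^\star\oplus R_i\qquad(1\le i\le n),
 \label{eq:directsum}
\end{equation}
where \(R_1,\ldots,R_n\) is a feasible family on \(\R^{d-n}\), to be omitted if
\(d=n\).
\end{theorem}

The coefficients in \eqref{eq:action} are the entries of \(C^2=I-P/2\):
\[
 \delta_{ij}-\frac1{2n}=\ip{b_i}{b_j}.
\]
As in \cite{zhao2026}, we locate the block \(B^\star\) by matching Gram
matrices. There, the inner products \(\ip{B_ix}{B_jx}\) and then the relation
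\eqref{eq:action} are each computed inside a dilation. Here
\eqref{eq:action} is already available, and it determines the inner products.

\begin{proof}[Proof of necessity]
Let \(x\) be a unit eigenvector of \(\Qop(B)\) for \(-c_n\), and put
\(p_i=x^TB_ix\). The inner product of \eqref{eq:action} with \(x\) is
\[
 \ip{B_ix}{B_jx}=p_i\ip{b_i}{b_j}.
\]
Exchanging \(i\) and \(j\) shows that \(p_i=p_j\), because
\(\ip{b_i}{b_j}\ne0\). Since \(\sum_ip_i=x^TSx=1/2\), every \(p_i\) equals
\(1/(2n)\). The linear map \(U:\R^n\to\R^d\) defined on the basis
\(b_1,\ldots,b_n\) by
\[
 Ub_j=\sqrt{2n}\,B_jx
\]
therefore preserves inner products. In particular, \(d\ge n\). Using
\eqref{eq:action} once more,
\[
 B_iUb_j=\sqrt{2n}\,B_iB_jx=\ip{b_i}{b_j}Ub_i=UB_i^\star b_j,
\]
so \(B_iU=UB_i^\star\). The range \(K\) of \(U\) is thus invariant under every
\(B_i\), and by symmetry so is \(K^\perp\). Extend the columns of \(U\) to an
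orthonormal basis of \(\R^d\). In this basis \eqref{eq:directsum} holds, with
\(R_i\) the restriction of \(B_i\) to \(K^\perp\). These restrictions inherit
feasibility.
\end{proof}

\begin{proof}[Proof of sufficiency]
Under \eqref{eq:directsum}, \(\Qop(B^\star)\) is a direct summand of
\(\Qop(B)\). So \(-c_n\) is an eigenvalue of \(\Qop(B)\) by
\eqref{eq:extremal}, and it is the smallest by \eqref{eq:both}.
\end{proof}

\section{Two consequences}
\label{sec:consequences}

For completeness we include Zhao's two corollaries of rigidity
\cite[Corollaries~6.1 and~6.2]{zhao2026}, deduced as in that paper.

\begin{corollary}[Small dimension and positive definite families]
\label{cor:consequences}
For fixed \(d<n\), the minimum of \(\lambda_{\min}(\Qop(B))\) over feasible
families exists and exceeds \(-c_n\). Feasible families of positive definite
matrices never attain \(-c_n\), but in dimension \(n\) they come arbitrarily
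close to it.
\end{corollary}
\begin{proof}
For fixed \(d\), the function \(B\mapsto\lambda_{\min}(\Qop(B))\) is continuous
on the compact set of feasible families. If \(d<n\), its minimum exceeds
\(-c_n\) by \eqref{eq:both} and Theorem~\ref{thm:rigidity}. Each matrix in
\eqref{eq:directsum} is singular, since \(B_i^\star\) has rank \(1<n\).
Finally, for \(0<t<1\) the matrices \((1-t)B_i^\star+tI/n\) are positive
definite and feasible, and they tend to \(B_i^\star\) as \(t\to0\).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The upper and lower two-factor bounds are the same inequality,
\(\off(H)\preceq\frac{n-1}{n}H\), taken at \(H=G\) and at \(H=I-G\). The
factor \(4\) between the two constants is the ratio of the maxima of \(s^2\)
and \(s-s^2\) on \([0,1]\). Equality at \(H=I-G\) produces the numbers
\(\delta_{ij}-1/(2n)\), which form the Gram matrix of the extremal family.

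The exact optimum for \(d<n\) and a quantitative form of rigidity, both asked
for in \cite{zhao2026}, are not addressed here.

\section{Disclosure}
\label{sec:disclosure}

This note was written by Claude, an AI system made by Anthropic, in answer to
a request for a simpler proof of the main theorem of \cite{zhao2026}. No step
depends on machine computation. The note has not been refereed.

\end{document}
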